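\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Core}{Core}
\newcommand{\R}{\mathbb{R}}

\title{\bf Fair Combinatorial Auctions: A Proof by Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{maniyar2026} proves that a combinatorial auction in which buyers are substitutes has exactly one Lorenz-dominant core payoff, and gives a formula for it. We prove the whole theorem from the definitions in four short steps. One identity gives both descriptions of the seller's payoff. One inequality, obtained by truncating a core vector at that payoff, gives both dominance and uniqueness. No welfare functions, auxiliary games or outside theorems are used. We also shorten the proof of the accompanying implementation theorem, and show that every pure-strategy Nash equilibrium of Maniyar's bargaining game, subgame perfect or not, has the same payoffs.
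\end{abstract}
\noindent\textsc{Keywords:} Combinatorial auctions; core; Lorenz dominance; single crossing; implementation.

\section{Introduction}\label{sec:introduction}

A government sells three regional licences. Each attracts one buyer, a different one in each region, and their values are $1$, $8$ and $10$. The Vickrey--Clarke--Groves (VCG) mechanism hands over the licences for free, so the payoffs, listed with the seller first, are $x=(0,1,8,10)$. Prices of $0$, $2$ and $4$ would instead give $\pi=(6,1,6,6)$. Both vectors are in the core: no coalition could earn more by trading on its own. Table~\ref{tab:example} compares them rank by rank.

\begin{table}[!htb]
\centering
\caption{Two stable divisions of a surplus of 19}\label{tab:example}
\smallskip
\begin{tabular}{lrrrr}
\toprule
Rank, poorest first & 1 & 2 & 3 & 4\\
\midrule
$x$ & 0 & 1 & 8 & 10\\
$x$ truncated at $6$ & 0 & 1 & 6 & 6\\
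$\pi$ & 1 & 6 & 6 & 6\\
\midrule
Gain from replacing $x$ by $\pi$ & $+1$ & $+5$ & $-2$ & $-4$\\
Cumulative gain & 1 & 6 & 4 & 0\\
\bottomrule
\end{tabular}
\end{table}

\noindent The vector $\pi$ lies between the truncation of $x$ and the constant $6$. A rank at which $x$ pays at most $6$ therefore cannot lose, and a rank at which $x$ pays more must lose. So the cumulative gain first rises and then falls. It ends at zero, and hence is never negative. In other words, $\pi$ Lorenz dominates $x$.

\citet[Theorem 1]{maniyar2026} shows that, whenever buyers are substitutes, exactly one core vector Lorenz dominates all the others. It pays the seller an amount $\sigma$, and each buyer the smaller of $\sigma$ and her marginal contribution. That paper gives two proofs, one through concave welfare functions and one through the theory of convex games. How much of this machinery is needed? We show that the reasoning in Table~\ref{tab:example} is enough.

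\paragraph{First contribution.} We give a short proof of the full theorem, including uniqueness and both characterisations of $\sigma$ (Theorem~\ref{thm:main}). It rests on the fact that the candidate $\pi$ and any core vector $x$ satisfy
\[
\min\{x_j,\sigma\}\leq\pi_j\leq\sigma\qquad\text{for every player }j.
\]
Read rank by rank, this gives dominance. Read player by player, it gives uniqueness. We never need to find which buyers are paid their marginal contributions, and ties and zeros need no separate treatment.

\paragraph{Second contribution.} \citet[Theorem 2]{maniyar2026} also implements $\pi$ in subgame-perfect equilibrium, under complete information and with pure strategies. We reprove this by following a single number along the path of play. The argument shows that every pure-strategy Nash equilibrium of that game yields $\pi$ (Theorem~\ref{thm:implementation}).

\paragraph{Organisation.} Section~\ref{sec:literature} credits the earlier ideas we use, and Section~\ref{sec:model} fixes notation. Section~\ref{sec:fair} states the main theorem and compares its proofs. Section~\ref{sec:implementation} treats the bargaining game. The two proofs are in Appendices~\ref{app:main} and~\ref{app:implementation}.

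\section{Related literature}\label{sec:literature}

\noindent\textbf{The core of an auction.} The link between the substitutes condition and the stability of VCG is due to \citet{bikhchandani2002}; see also \citet{ausubel2002}. An auction game that satisfies the condition is a big boss game in the sense of \citet{muto1988}, who describe the core of such a game by individual bounds. Our two one-line calculations about the core are the standard ones behind this description. They also appear in the Box Lemma of \citet{maniyar2026}.

\medskip
\noindent\textbf{Lorenz-dominant vectors.} \citet{dutta1989} prove that convex games have a Lorenz-dominant core vector. As Maniyar notes, $\pi$ is a constrained equal awards division. The Lorenz dominance of that rule is standard in the theory of claims problems; see \citet{bosmans2011}, \citet[Chapter 13]{thomson2019} and, for a recent use, \citet{tewari2026}. \citet{defrutos1995} treat its counterpart for single-peaked preferences, the uniform rule. Deducing dominance from a single change of sign is also classical \citep[Chapter 5]{marshall2011}, and is a discrete form of the cut criterion of \citet{karlin1963}. We claim priority for none of these facts, and we assume none of them. Our contribution is to arrange a complete proof of the auction theorem around one identity and one inequality.

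\medskip
\noindent\textbf{Non-cooperative implementation.} The game in Section~\ref{sec:implementation}, the lower bound on its exit payments and the effect of an exit on the remaining players are all from \citet{maniyar2026}. The closest precedent we know for our Nash equilibrium statement is \citet{dagan1997}. In a different game, they obtain consistent and monotone bankruptcy rules, including constrained equal awards, as unique Nash outcomes. \citet{arin2005} adapt their game to cooperative games with a veto player.

\section{The combinatorial auction model}\label{sec:model}

\subsection{Valuations and the induced game}

A seller $s$ offers finitely many goods, which are worthless to her, to the buyers in $B=\{1,\dots,n\}$. Write $N=B\cup\{s\}$. Each buyer has quasilinear utility and a monotone valuation over bundles that is zero on the empty bundle. If a coalition $C\subseteq N$ contains $s$, its worth $W(C)$ is the largest total value obtainable by giving disjoint bundles to its buyers. Otherwise $W(C)=0$. Thus $W$ is nonnegative and monotone.

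For $x\in\R^N$, write $x(C)=\sum_{j\in C}x_j$. Then
\[
\Core(N,W)=\{x\in\R^N: x(N)=W(N)\text{ and }x(C)\geq W(C)\text{ for all }C\subseteq N\}.
\]
Buyer $i$'s marginal contribution is $m_i=W(N)-W(N\setminus\{i\})\geq0$.

\begin{definition}\label{def:substitutes}
\emph{Buyers are substitutes} if $\sum_{i\in T}m_i\leq W(N)-W(N\setminus T)$ for all $T\subseteq B$.
\end{definition}

\subsection{Lorenz dominance}

Let $x_{(r)}$ be the $r$th smallest coordinate of $x\in\R^N$, that is, $x_{(r)}=\min_{|A|=r}\max_{j\in A}x_j$, where $A$ ranges over subsets of $N$. In particular, raising coordinates of $x$ cannot lower $x_{(r)}$.

\begin{definition}\label{def:lorenz}
For vectors with equal totals, $y$ \emph{Lorenz dominates} $x$, written $y\succeq_L x$, if $\sum_{r\leq k}y_{(r)}\geq\sum_{r\leq k}x_{(r)}$ for $k=1,\dots,n+1$. A core vector is \emph{Lorenz dominant} if it Lorenz dominates every core vector.
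\end{definition}

\section{The Fair Core Payoff}\label{sec:fair}

\subsection{The Main Result}

\begin{theorem}[\citealp{maniyar2026}]\label{thm:main}
If buyers are substitutes, then exactly one vector in $\Core(N,W)$ is Lorenz dominant, namely
\begin{equation}\label{eq:pi}
\pi_s=\sigma,\qquad \pi_i=\min\{\sigma,m_i\}\quad(i\in B).
\end{equation}
Here $\sigma$ is both
\begin{enumerate}[label=(\roman*)]
\item the only $t\geq0$ with $t+\sum_{i\in B}\min\{t,m_i\}=W(N)$, and
\item the maximum over $T\subseteq B$ of $\displaystyle h(T)=\frac{W(N)-\sum_{i\in T}m_i}{|B\setminus T|+1}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. In the auction of Table~\ref{tab:example}, the marginal contributions are $1$, $8$ and $10$, and the maximum in (ii) is $h(\{1\})=18/3=6$.

\begin{remark}[Comparison with earlier proofs]
We know of three earlier routes to the theorem, all in \citet{maniyar2026}.

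The direct proof (Appendix A.1 there) obtains stability from the Bikhchandani--Ostroy theorem and a transfer lemma. It obtains dominance from the Hardy--Littlewood--P\'olya theorem and supergradient estimates, which need separate arguments when the surplus or some marginal contributions vanish. Uniqueness takes a further argument with a strictly concave function. Here stability is one line, and inequality~\eqref{eq:sandwich} replaces the rest.

The second proof (Appendix A.2 there) builds a convex game with the same core, invokes the Dutta--Ray theorem, and runs the Dutta--Ray algorithm. The cited theorem supplies existence and uniqueness, so the main work is done outside that proof.

The third route, indicated in Remark 1 there, identifies the core with the feasible set of a claims problem. It leaves dominance to a cited result on constrained equal awards. One must still prove (ii), and also uniqueness, since the Lorenz order does not distinguish a vector from its permutations. Step~3 below proves dominance directly, without ranking the claims or reducing to vectors that respect their order. Uniqueness comes from the same inequality, and (ii) comes with the existence of $\sigma$.
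\end{remark}

\subsection{Where is the substitutes condition used?}

It is used only to show that $\pi$ is in the core. In every auction, (i) and (ii) define the same number $\sigma$, so \eqref{eq:pi} defines a vector $\pi$. The proof tells us exactly when this vector is the right one.

\begin{corollary}\label{cor:exact}
Whether or not buyers are substitutes, $\pi$ is the unique Lorenz-dominant core vector if and only if
\[
\sum_{i\in T}\min\{\sigma,m_i\}\leq W(N)-W(N\setminus T)\qquad\text{for all }T\subseteq B.
\]
\end{corollary}

\begin{proof}
Since $\pi\geq0$ and $\pi(N)=W(N)$, these inequalities say precisely that $\pi$ is in the core. Steps 1, 3 and 4 of Appendix~\ref{app:main} do not use the substitutes condition.
\end{proof}

\begin{example}
There are two goods. Buyer $1$ wants only the first and buyer $2$ only the second, each with value $6$. Buyer $3$ values the pair at $3$ and either good alone at $0$. Then $W(N)=12$ and $(m_1,m_2,m_3)=(6,6,0)$. Removing buyers $1$ and $2$ costs $9<m_1+m_2$, so buyers are not substitutes. Here $\pi=(4,4,4,0)$. A coalition containing the seller and none, one or both of buyers $1$ and $2$ receives $4$, $8$ or $12$, and is worth at most $3$, $6$ or $12$, respectively. So $\pi$ is in the core, and is its unique Lorenz-dominant vector.
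\end{example}

\section{Non-Cooperative Implementation}\label{sec:implementation}

\subsection{The Seller-Proposer Game}

We recall the game of \citet{maniyar2026}. Information is complete, all moves are observed, and there is no discounting. A \emph{node} $(C,w)$ records the set $C\subseteq B$ of buyers still bargaining and the amount $w\geq0$ still undivided. Play starts at $(B,W(N))$, and the numbers $m_i$ stay fixed throughout.

If $C$ is empty, the seller takes $w$ and play stops. Otherwise she proposes nonnegative amounts, $z$ for herself and $x_i$ for each $i\in C$, that add up to $w$. The buyers in $C$ answer one at a time in a fixed order. Unanimous acceptance ends play with the proposed payoffs. As soon as a buyer $j$ rejects, the proposal is void, and she leaves with the exit payment
\begin{equation}\label{eq:exit}
e_j=\max\Big\{\min\{z,m_j\},\ w-z-\sum_{i\in C\setminus\{j\}}\min\{z,m_i\}\Big\}\in[0,w].
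\end{equation}
Play then moves to $(C\setminus\{j\},w-e_j)$. The game has bounded length, and the final payoffs always add up to $W(N)$.

\subsection{The Implementation Result}

\begin{theorem}\label{thm:implementation}
In pure strategies, the seller-proposer game has a subgame-perfect equilibrium, and every Nash equilibrium has the payoff vector $\pi$ of \eqref{eq:pi}. If buyers are substitutes, this is the Lorenz-dominant core vector.
\end{theorem}

This contains Theorem 2 of \citet{maniyar2026}, because subgame-perfect equilibria are Nash equilibria. Each node has its own analogue of $\sigma$, which we call its level. The level never rises during play. The seller can secure the first level, and in equilibrium she gets at most the last. So the level stays constant, and this determines all payoffs. Appendix~\ref{app:implementation} gives the proof.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

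\begin{proof}
\emph{Step 1: the number $\sigma$.} A sum of minima is the least of the sums obtained by choosing one entry from each minimum. Letting $T$ be the set of buyers for whom $m_i$ is chosen, we get, for every real $t$,
\[
t+\sum_{i\in B}\min\{t,m_i\}-W(N)=\min_{T\subseteq B}\ (|B\setminus T|+1)\big(t-h(T)\big).
\]
The right side is zero exactly when $t=\max_T h(T)$, and this maximum is at least $h(\varnothing)\geq0$. So (i) and (ii) define the same number $\sigma$. It follows that $\pi\geq0$ and $\pi(N)=W(N)$.

\medskip
\noindent\emph{Step 2: stability.} A coalition without the seller is worth zero, so $\pi\geq0$ meets its constraint. Any other coalition is $N\setminus T$ for some $T\subseteq B$. As buyers are substitutes,
\[
\pi(N\setminus T)=W(N)-\pi(T)\geq W(N)-\sum_{i\in T}m_i\geq W(N\setminus T).
\]

\medskip
\noindent\emph{Step 3: dominance.} Let $x$ be in the core. Each buyer has $x_i=W(N)-x(N\setminus\{i\})\leq m_i$, so \eqref{eq:pi} gives
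\begin{equation}\label{eq:sandwich}
\min\{x_j,\sigma\}\leq\pi_j\leq\sigma\qquad\text{for all }j\in N.
\end{equation}
Sorting preserves coordinatewise inequalities, and truncation at $\sigma$ preserves the order of the coordinates. Hence $\min\{x_{(r)},\sigma\}\leq\pi_{(r)}\leq\sigma$ for all $r$. Now fix $k$.
\begin{itemize}
\item If $x_{(k)}\leq\sigma$, then $x_{(r)}\leq\pi_{(r)}$ for all $r\leq k$.
\item If $x_{(k)}>\sigma$, then $x_{(r)}>\pi_{(r)}$ for all $r>k$.
\end{itemize}
The two vectors have the same total, so in either case $\sum_{r\leq k}x_{(r)}\leq\sum_{r\leq k}\pi_{(r)}$. Thus $\pi\succeq_L x$.

\medskip
\noindent\emph{Step 4: uniqueness.} Suppose a core vector $x$ satisfies $x\succeq_L\pi$. The inequality for $k=n$ and the equality of totals give $\max_j x_j\leq\max_j\pi_j=\sigma$. Then \eqref{eq:sandwich} gives $x_j\leq\pi_j$ for all $j$, and equal totals force $x=\pi$.
\end{proof}

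\section{Proof of Theorem \ref{thm:implementation}}\label{app:implementation}

\begin{proof}
Let $g_C(t)=t+\sum_{i\in C}\min\{t,m_i\}$, which is strictly increasing in $t$. The \emph{level} of a node $(C,w)$ is the number $\tau\geq0$ with $g_C(\tau)=w$. It exists by Step~1 of Appendix~\ref{app:main}, with $(C,w)$ in place of $(B,W(N))$. The initial level is $\sigma$, and the level of $(\varnothing,w)$ is $w$.

\medskip
\noindent\emph{Step 1: the level never rises.} Consider a node $(C,w)$ of level $\tau$. The first entry of the maximum in \eqref{eq:exit} is nondecreasing in $z$, the second is decreasing, and both equal $\min\{\tau,m_j\}$ at $z=\tau$. Therefore
\begin{equation}\label{eq:floor}
e_j\geq\min\{\tau,m_j\},\qquad\text{with equality if }z=\tau.
\end{equation}
If $j$ rejects, the next level $\tau'$ satisfies
\[
g_{C\setminus\{j\}}(\tau')=w-e_j\leq w-\min\{\tau,m_j\}=g_{C\setminus\{j\}}(\tau).
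\]
So $\tau'\leq\tau$, with equality if $z=\tau$.

\medskip
\noindent\emph{Step 2: two bounds for the seller.} Her \emph{level strategy} proposes $z=\tau$ and $x_i=\min\{\tau,m_i\}$ at every node, where $\tau$ is the current level. By Step~1, following it from any node earns her exactly the level of that node, whatever the buyers do.

Call a play \emph{firm} if no buyer is finally paid an accepted offer $x_i$ smaller than her exit payment $e_i$ for that proposal. In a firm play, the seller gets at most the level $\tau$ of the last node $(C,w)$. Indeed, by \eqref{eq:floor} she gets at most $w-\sum_{i\in C}\min\{\tau,m_i\}=\tau$. This includes the case $C=\varnothing$.

\medskip
\noindent\emph{Step 3: Nash payoffs.} The play of a pure-strategy Nash equilibrium is firm, since otherwise some buyer would gain by rejecting the last proposal. By Step~2, the seller gets at least $\sigma$ and at most the last level. By Step~1, every level along the play therefore equals $\sigma$. Each buyer receives at least her exit payment at some node of the play, and so at least $\min\{\sigma,m_i\}$ by \eqref{eq:floor}. The payoff vector is thus at least $\pi$ in every coordinate. It has the same total, so it equals $\pi$.

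\medskip
\noindent\emph{Step 4: existence.} Let the seller use the level strategy after every history. Define the responses to all proposals backwards: each buyer takes the better of her two actions given the play prescribed afterwards, and accepts if indifferent. The game has bounded length, so this is well defined and makes each buyer's strategy optimal in every subgame.

Start at any node and let the seller use any strategy against these responses. The resulting play is firm, because if a proposal is accepted by all, each of its responders has chosen $x_i$ over $e_i$. By Steps 1 and~2, the seller gets at most the level of the starting node, and the level strategy earns her that amount. In a subgame that starts with a response, she has no move before the next node, so her strategy is optimal there too. The profile is therefore subgame perfect.

The last assertion of the theorem follows from Theorem~\ref{thm:main}.
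\end{proof}

\end{document}
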